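# How Fast Can the Kernel Estimator of the Maximum Separation Subspace Converge? Sharp Exponents in a Two-Class Normal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Mai and Zou (2020) estimate the maximum separation subspace (MASES) by minimizing a kernel estimate of the Hellinger affinity. They prove consistency and conjecture that the rate is in general slower than $\sqrt n$. We prove this for their estimator, with polynomially decaying bandwidths and stabilizing constants, in a parametric model where $\sqrt n$-consistent estimation is easy. The two classes are centered normal. On the $d$-dimensional MASES they are isotropic with variance ratio $\rho<1$.

Suppose that the remaining predictors are correlated with the relevant ones, and that an explicit sign condition holds. Over all bandwidths $n^{-\alpha}$, $0<\alpha<1/d$, and all stabilizing constants $n^{-\kappa}$, $\kappa>0$, the best rate exponent is then exactly $2(1+\rho)/\{4+d(1+\rho)\}$ for $d\ge2$. It is $2(1+\rho)/(6+\rho)$ for $d=1$ and $\rho<2/3$. Both numbers are below $1/2$. Standardizing the predictor removes the bias in this model, but every such tuning with $\alpha<1/2$ still fails to be $\sqrt n$-consistent when $\rho$ is small.

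**Keywords:** Bandwidth; Hellinger distance; lower bound; quadratic discriminant analysis; sufficient dimension reduction.

## 1. Introduction

### 1.1 Maximum separation subspace

Let $Y\in\{1,2\}$ be a class label and $\mathbf X\in\mathbb R^p$ a predictor. Sufficient dimension reduction looks for a matrix $\mathbf B$ with few columns such that $Y$ and $\mathbf X$ are independent given $\mathbf B^T\mathbf X$ (Cook, 1998). Zhang et al. (2020) showed that this holds exactly when projecting on $\mathbf B$ preserves the Hellinger distance between the classes. A subspace of the smallest dimension $d$ with this property is a MASES. It equals the central subspace whenever the latter exists.

### 1.2 The rate of convergence

Their estimator inserts leave-one-out kernel density estimates in the Hellinger affinity and minimizes over subspaces. It has two tuning parameters, a bandwidth $h_n$ and a constant $\delta_n$ that stabilizes a denominator. Their Theorems 3 and 4 give consistency without a rate. Their Section 7 conjectures that density estimation generally makes the rate slower than $\sqrt n$.

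The use of kernels does not by itself imply this. Kernel estimators of a single index can be $\sqrt n$-consistent (Ichimura, 1993; Klein and Spady, 1993), even with a bandwidth of order $n^{-1/5}$ (Härdle et al., 1993). To prove the conjecture one must also exclude a fortunate choice of tuning, including small bandwidths at which the sample objective is too rough for a quadratic expansion.

### 1.3 Our contributions and other related works

We study the estimator in a quadratic discriminant analysis model that satisfies Conditions (C1) and (C2) of Zhang et al. (2020). First, we prove lower bounds at a fixed distribution that rule out all polynomial tunings in the range (2.2) below. Second, we prove matching upper bounds, which identify the best exponent that such tunings can deliver. Third, we treat two practical variants: standardizing the predictor and, for a range of bandwidths, setting $\delta_n=0$.

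Rates are known for other dimension reduction estimators. Dalalyan et al. (2008) attain $\sqrt n$ up to logarithms for $d\le4$ in multi-index regression. Ma and Zhu (2013) construct efficient estimators, and Chen et al. (2018) prove $\sqrt n$-normality for a classification criterion based on distribution functions. Hall (1989) showed that smoothing bias can govern the direction estimate in projection pursuit regression. We know of no earlier rate, upper or lower, for the MASES estimator.

The closest work on the objective concerns plug-in estimation of divergences and entropy. For densities bounded away from zero, the bias consists of powers of $h_n$ and a term of order $(nh_n^d)^{-1}$ (Moon et al., 2018). That tails can enlarge the latter term is known from entropy estimation (Hall and Morton, 1993). A bias in the value of an objective need not move its minimizer, however. Our main step is a reflection coupling that turns this bias into a lower bound for the minimizer, however rough the objective is.

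Section 2 describes the estimator and the model. Section 3 gives the rates and two examples, and Section 4 is a short discussion. Proofs are in the Appendix.

## 2. The Estimator and the Model

### 2.1 Estimation procedure

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be i.i.d., and let $K$ be the standard normal density on $\mathbb R^d$. For $\mathbf B\in\mathbb R^{p\times d}$ with $\mathbf B^T\mathbf B=\mathbf I_d$, put
$$S_{ki}=\sum_{j\ne i,\ Y_j=k}K\{\mathbf B^T(\mathbf X_j-\mathbf X_i)/h_n\}.$$
The estimator $\widehat{\mathbf B}$ is any measurable global minimizer of
$$\frac1n\sum_{i=1}^n\frac{\sqrt{S_{1i}S_{2i}}}{S_{1i}+S_{2i}+nh_n^d\delta_n}.\tag{2.1}$$
Up to a factor free of $\mathbf B$, this is objective (4.2) of Zhang et al. (2020) with the usual density estimates $S_{ki}/(n_kh_n^d)$, where $n_k$ is the size of class $k$. We scale the kernel as in their Appendix; their display (4.3) is normalized differently.

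The dimensions $1\le d<p$ are fixed and known. The tuning sequences are deterministic and satisfy
$$h_n=n^{-\alpha+o(1)},\quad 0<\alpha<1/d,\qquad \delta_n=n^{-\kappa+o(1)},\quad 0<\kappa<\infty.\tag{2.2}$$
These are all the exponents $\alpha$ for which $h_n\to0$ and $nh_n^d\to\infty$ polynomially. The original consistency theorem requires $\alpha<1/(2d)$.

### 2.2 A quadratic discriminant analysis model

Let $p_k=\Pr(Y=k)>0$, and let $\mathbf X=(\mathbf U,\mathbf V)\in\mathbb R^d\times\mathbb R^{p-d}$ satisfy
$$\mathbf U\mid(Y=k)\sim N(0,\sigma_k^2\mathbf I_d),\qquad \mathbf V=\boldsymbol\Gamma\mathbf U+\mathbf W,\qquad \rho=\sigma_1^2/\sigma_2^2\in(0,1),\tag{2.3}$$
where $\mathbf W\sim N(0,\mathbf I_{p-d})$ is independent of $(\mathbf U,Y)$. The MASES is the span $\mathcal S$ of the first $d$ coordinates. It is also the column space of the difference of the two precision matrices, so the sample covariances estimate it at rate $\sqrt n$.

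One lower bound uses the following sign condition, in which $Q\sim\chi^2_d$:
$$J=\mathrm E\left[(2Q-d)\tanh\left\{\frac12\log\frac{p_2\rho^{d/2}}{p_1}+\frac{(1-\rho)Q}{2(1+\rho)}\right\}\right]>0.\tag{2.4}$$
It prevents different sources of bias from cancelling. It holds for every $\rho$ and $d$ if $p_1\le\rho^{d/2}p_2$. Indeed, both factors then increase in $Q$ and have positive means, so Chebyshev's association inequality applies. Section 3.3 gives examples with balanced classes.

## 3. Rates of Convergence

### 3.1 Upper and lower bounds

Let $e_n=\|\mathbf P_{\widehat{\mathbf B}}-\mathbf P_{\mathcal S}\|_F$, where $\mathbf P$ denotes orthogonal projection. We write

- $e_n\lesssim n^{-r}$ if $\Pr(e_n\le n^{-r+\epsilon})\to1$ for every $\epsilon>0$;
- $e_n\gtrsim n^{-r}$ if $\liminf_n\Pr(e_n\ge n^{-r-\epsilon})\ge1/2$ for every $\epsilon>0$.

The estimator *has exponent $r$* if both hold. The second property with $r<1/2$ excludes $\sqrt n$-consistency. We assume (2.2) and (2.3) unless stated otherwise, and define
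$$r_b=\min\left\{2\alpha,\ \kappa,\ \frac{(1+\rho)(1-d\alpha)}2\right\},\qquad r_v=\frac12-\alpha+\frac{\rho(1-d\alpha)}2 .$$

**Theorem 1** *We have $e_n\lesssim n^{-\min(1/2,\,r_b,\,r_v)}$. If $\boldsymbol\Gamma=0$, then $e_n\lesssim n^{-\min(1/2,\,r_v)}$.*

**Theorem 2**

1. *If $\boldsymbol\Gamma\ne0$, $J>0$ and $r_b<1/2$, then $e_n\gtrsim n^{-r_b}$.*
2. *Suppose that $r_v<1/2$ and $\kappa>\rho(1-d\alpha)$, and that either $\boldsymbol\Gamma=0$ or $r_v<r_b$. Then $e_n\gtrsim n^{-\max(r_v,\,\alpha)}$.*

The intuition is as follows. Far from the center, observations of the narrow class are more than a bandwidth apart, while the wide class is still abundant. The estimator loses part of the affinity there, of order $(nh_n^d)^{-(1+\rho)/2}$. Spreading out the projected data increases this loss and so lowers the objective. Smoothing and stabilization push in the same direction. When $\boldsymbol\Gamma\neq0$, tilting the subspace spreads the data to first order and costs information only to second order. This produces $r_b$. The exponent $r_v$ comes from isolated pairs of narrow-class observations in the same region.

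**Theorem 3** *Suppose that $\boldsymbol\Gamma\ne0$ and $J>0$. If $d=1$, suppose also that $\rho<2/3$. Put*
$$r^*=\frac{2(1+\rho)}{6+\rho}\quad(d=1),\qquad r^*=\frac{2(1+\rho)}{4+d(1+\rho)}\quad(d\ge2).$$
*Then $r^*<1/2$, and $e_n\gtrsim n^{-r^*}$ for every tuning (2.2). The estimator has exponent $r^*$ when $\alpha=r^*/2$ and $\kappa\ge r^*$. For $d\ge2$, it has exponent $r_b$ for every tuning (2.2).*

For $d\ge2$, as $\rho\to0$, $r^*$ tends to $2/(d+4)$, the exponent for estimating an entire twice differentiable density on $\mathbb R^d$. For $d=1$ it tends to $1/3$. The restriction $\rho<2/3$ is sharp: for $d=1$ and $\rho\ge2/3$, Theorem 1 gives $e_n\lesssim n^{-1/2}$ at $\alpha=1/4$ and $\kappa\geq1/2$.

The tunings covered by the original consistency theorem are much slower.

**Corollary 1** *Suppose that $\boldsymbol\Gamma\ne0$ and $J>0$, and that $\max(h_n,h_n^{-d/2}n^{-1/4})=o(\delta_n)$, as in Theorem 3 of Zhang et al. (2020). Then the estimator has exponent $\kappa$, and $\kappa\le1/(2d+4)$.*

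### 3.2 Standardization and the choice $\delta_n=0$

The *standardized estimator* whitens $\mathbf X$ by its sample covariance, minimizes (2.1), and maps the subspace back to the original scale.

**Theorem 4** *For every $\boldsymbol\Gamma$, the standardized estimator satisfies $e_n\lesssim n^{-\min(1/2,\,r_v)}$. If $\max(r_v,\alpha)<1/2$ and $\kappa>\rho(1-d\alpha)$, it satisfies $e_n\gtrsim n^{-\max(r_v,\,\alpha)}$. In particular, for every tuning (2.2) with $\alpha<1/2$, it is not $\sqrt n$-consistent when $\rho$ is small enough.*

The numerical work of Zhang et al. (2020) sets $\delta_n=0$.

**Proposition 1** *If $\rho<1-d\alpha$, then Theorems 1, 2 and 4 also hold for $\delta_n=0$, with $\kappa=\infty$.*

### 3.3 Two illustrative examples

In Example 1, take $p_1=p_2$, $\rho=1/2$, $\boldsymbol\Gamma\ne0$ and $d\in\{1,2\}$. The integrand in (2.4) is $(2Q-d)\tanh\{(Q-q_0)/6\}$ with $q_0=(3d/2)\log2$. It is everywhere at least $-(q_0-d/2)^2/12>-0.1$, and the event $Q\ge4$ contributes more than $0.14$. Hence $J>0$. The best exponent is $6/13$ for $d=1$ and $3/7$ for $d=2$. The choice $h_n=n^{-1/5}$, $\delta_n=0$ has exponent $2/5$ in both cases.

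In Example 2, take $d=1$ and $\rho<1/2$, and use the standardized estimator with $h_n=n^{-1/5}$ and $\delta_n=0$. Its exponent is exactly $3/10+2\rho/5$, for all class probabilities and all $\boldsymbol\Gamma$.

## 4. Discussion

Polynomial tuning cannot turn the consistency theorem for the MASES estimator into a $\sqrt n$ theorem, even for normal classes and a single index. The obstruction belongs to the estimator, since the model itself is regular.

Our rates are determined up to factors $n^{o(1)}$. We do not treat data-driven bandwidths, tunings outside (2.2), or $\delta_n=0$ beyond the range of Proposition 1. For $d=1$ and for the standardized estimator, our bounds leave a gap at some individual tunings. This gap does not affect the optimal exponent in Theorem 3.

## Appendix A. Proofs and Technical Details

### Notation and preliminaries

We drop boldface and the subscripts on $h_n$ and $\delta_n$. Put $\ell=\log n$, $N=nh^d$, $D=N\delta$ and $a=(1+\rho)/2$, and let
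$$b=h^2+\delta+N^{-a},\qquad v=n^{-1/2}h^{-1}N^{-\rho/2}=h^{d/2-1}N^{-a},\qquad w=n^{-1/2}+v.$$
Thus $b=n^{-r_b+o(1)}$ and $v=n^{-r_v+o(1)}$. Positive constants $c,C$ may change from line to line.

A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. An event has *overwhelming probability* if its complement has negligible probability. Following Erdős et al. (2013), we write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $|\xi|\le n^\epsilon\zeta$ with overwhelming probability for every $\epsilon>0$. We use the same notation for deterministic quantities.

It helps to project the two classes by different matrices. The vectors $Z_i=(U_i/\sigma_{Y_i},W_i)$ are standard normal and independent of the labels. For a pair $L=(L_1,L_2)$ of $d\times p$ matrices, set $x_i=L_{Y_i}Z_i$. Form $S_{ki}$ from these points and let
$$G(L)=\frac1n\sum_iT(S_{1i},S_{2i}),\qquad T(s_1,s_2)=\frac{\sqrt{s_1s_2}}{s_1+s_2+D},\qquad \bar G=\mathrm EG.$$
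Let $g_k$ be $p_k$ times the $N(0,L_kL_k^T)$ density, and put
$$g=g_1+g_2,\qquad \lambda=(\lambda_1,\lambda_2)=(Ng_1,Ng_2),\qquad \Lambda(L)=\int\sqrt{g_1g_2}.$$
For a $d\times d$ matrix $E$ of bounded norm, $\partial_E$ denotes the derivative at $t=0$ along $e^{tE}L=(e^{tE}L_1,e^{tE}L_2)$. Note that $\partial_E\Lambda=0$.

Unless stated otherwise, $L$ ranges over $\|L-L^0\|\le C\ell^{-2}$, where $L_k^0=\sigma_k[I,0]$ and $C$ is any fixed constant. All bounds are uniform in $L$. The random functions of $L$ and $x$ that we estimate have gradients $\prec n^C$. A union bound over a polynomial net therefore turns pointwise $\prec$ bounds into bounds on suprema.

We use two elementary facts about $T\in[0,1/2]$.

- **(T1)** Every derivative of order $m$ of $T$ in $(\log s_1,\log s_2)$ is bounded by $C_mT$, with $C_1=1/2$.
- **(T2)** We have $|\partial T/\partial\sqrt{s_1}|\le\max(s_2,D)^{-1/2}$, and symmetrically in the two indices.

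Since $D\ge n^{-C}$, (T2) shows that kernel terms $K(z)$ with $|z|>\ell$ can be dropped at negligible cost. The region $|x|>\ell$ has negligible probability. We have $g_1\le Cg_2$ everywhere, and
$$g_2\asymp g_1^\rho\qquad\text{for }|x|\le2\ell.\tag{A.1}$$
On this ball, $g_k$ varies by a factor $1+O(h\ell^2)$ over distances $O(h\ell)$. Call a point with $|x|\le\ell$ *dense* if $\lambda_1(x)\ge\ell^4$, and *sparse* otherwise.

Let $S_k(x)=\sum_{j:Y_j=k}K\{(x_j-x)/h\}$. By Bernstein's inequality and Taylor expansion, with overwhelming probability, for all $|x|\le2\ell$,
$$|S_k-\mathrm ES_k|\le C(\ell\sqrt{\lambda_k}+\ell^2),\qquad \mathrm ES_k=\lambda_k\left\{1+\frac{h^2\Delta g_k}{2g_k}+O_\prec(h^4+n^{-1})\right\}.\tag{A.2}$$
Also, the number of sample points within $h\ell$ of $x$ is $\prec1+\lambda_2(x)$. These statements remain true after deleting one or two observations.

**Lemma 1** *Let $n^{-C}\le\zeta,\theta\le1$. Suppose that $u$ is smooth on $[-c\ell^{-2},c\ell^{-2}]$, that $\sup|u|\prec\zeta$, and that $\sup|u^{(m)}|\prec n^C\theta^{-m}$ for every $m$, with $C$ free of $m$. Then $u^{(j)}(0)\prec\zeta\theta^{-j}$ for every $j$.*

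**Proof** The Landau–Kolmogorov inequality on $[-t,t]$ states that, for $j<m$,
$$|u^{(j)}(0)|\le C_m\big(t^{-j}\sup|u|+t^{m-j}\sup|u^{(m)}|\big).$$
Take $t=n^{-\epsilon}\theta$, and then take $m$ large. ■

**Lemma 2** *For every $m$, both $G$ and $\bar G$ satisfy $\nabla^m(\cdot)\prec h^{-m}$ and $\partial_E^m(\cdot)\prec1$. Moreover, $\nabla^m\bar G\prec N^{m/2}$.*

**Proof** Put $Z_*=1+\max_i|Z_i|$ and $z_j=(x_j-x_i)/h$. A derivative of order $m$ of $K(z_j)$ in $L$ is at most
$$C_m(Z_*/h)^m(1+|z_j|)^{2m}K(z_j).$$
For $\partial_E^m$ the factor $(Z_*/h)^m$ is absent. Splitting the sum at $|z_j|^2=4(\ell+|\log S_{ki}|)$ gives
$$\sum_{j\neq i,\,Y_j=k}(1+|z_j|)^{2m}K(z_j)\le C_mS_{ki}(\ell+|\log S_{ki}|)^m.$$
By (T1), the $m$th derivative of the $i$th summand of $G$ is therefore at most
$$C_m(Z_*/h)^m\,T\cdot(\ell+\max_k|\log S_{ki}|)^m.$$
Now $S_{ki}\le n$, and $T\le\min\{1,(\min_kS_{ki}/D)^{1/2}\}$ by (T2). So the last display is at most $C_m(Z_*\ell/h)^m$, or $C_m\ell^m$ for $\partial_E^m$. Taking expectations gives the same bounds for $\bar G$.

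For the last assertion, write $\bar G=\int g\,t$, where $t(x)=\mathrm ET\{S_1(x),S_2(x)\}$ is based on $n-1$ observations. Restrict to $|x|\le\ell$ and drop the observations farther than $h\ell$ from $x$. The error and its derivatives are negligible, because differentiating the normal likelihood introduces a factor of polynomial $L^2$ norm.

Now replace each dropped observation by one common symbol. Every derivative in $L$ of the resulting one-observation density, divided by that density, has mean zero and second moment $\prec h^d$. In the $m$th normalized derivative of the product density, terms involving different sets of observations are orthogonal. Its second moment is thus $\prec\sum_{k\le m}(nh^d)^k\prec N^m$. The Cauchy–Schwarz inequality finishes the proof. ■

### Fluctuations of the objective

**Lemma 3** *We can write $G-\bar G=G_1+G_2$, where $\nabla^jG_1\prec n^{-1/2}$ and $\nabla^jG_2\prec wh^{1-j}$ for $j=0,1,2$. Moreover, $\partial_E(G-\bar G)\prec n^{-1/2}$.*

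**Proof** Define
$$\chi_k(x)=\frac{\lambda_1}{1+\lambda_1}\cdot\frac{\partial}{\partial\lambda_k}\{(\lambda_1+\lambda_2)T(\lambda)\},$$
and let $G_1$ be the centered average of the $\chi_{Y_i}(x_i)$. The function $\chi_k$ and its derivatives in $\log\lambda$ are bounded by constants times
$$\frac{\lambda_1}{1+\lambda_1}\cdot\frac{\sqrt{g_1g_2}}{g_k}\le C\sqrt N.$$
In particular $\mathrm E\chi_{Y_i}(x_i)^2\le C$. Bernstein's inequality gives $G_1\prec n^{-1/2}$, and all derivatives of $G_1$ are $\prec\sqrt N$. Lemma 1 with $\theta=1$ gives the bounds on $G_1$.

Work on the event (A.2). Delete any one observation, and then insert a point $y$ of class $k$ with $|y|\le\ell$. We claim that the insertion changes $\sum_iT(S_{1i},S_{2i})$ by $\chi_k(y)+O_\prec\{q_k(y)\}$, where
$$q_k=\frac{\sqrt{g_1g_2}}{g_k}\,(h+\lambda_1^{-1/2})\ \text{ at dense points},\qquad q_1=1+\sqrt{\lambda_2},\quad q_2=1\ \text{ at sparse points}.$$
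Only the new summand and the points within $h\ell$ of $y$ matter.

Suppose that $y$ is dense. All the relevant class-$l$ kernel sums equal $\lambda_l(y)$ up to a relative error that is $o(1)$ and $\prec h+\lambda_1^{-1/2}$. By (T1), the change is
$$T(\lambda)+(\lambda_1+\lambda_2)\partial_kT(\lambda)+O_\prec(q_k).$$
The factor $\lambda_1/(1+\lambda_1)$ in $\chi_k$ is absorbed in the error.

Suppose that $y$ is sparse. Then $\chi_k\prec q_k$. If $\lambda_2(y)<\ell^4$, only $O_\prec(1)$ summands change. Otherwise $O_\prec(\lambda_2)$ summands change. Each changes by $O(\lambda_2^{-1/2})$ if $k=1$, by (T2), and by $O(\lambda_2^{-1})$ if $k=2$, by (T1). This proves the claim.

By (A.1), $g_2/g_1\le CN^{1-\rho}$ at dense points. At sparse points, $g_1\prec N^{-1}$ and $g_2\prec N^{-\rho}$. Hence
$$\sum_k\int_{|y|\le\ell}g_kq_k^2\prec h^2+N^{-\rho},\qquad \sup q_k^2\prec N^{1-\rho}.$$
Bernstein's inequality then gives $\sum_jq_{Y_j}(x_j)^2\prec n(h^2+N^{-\rho})$.

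We use the following moment inequality (Boucheron et al., 2005, Theorem 2). Let $\Xi$ be a function of independent observations, and let $\Xi_j'$ be its value after resampling the $j$th. Then, for $m\ge2$,
$$\|\Xi-\mathrm E\Xi\|_m\le C\sqrt m\,\|\mathcal V^{1/2}\|_m,\qquad \mathcal V=\sum_j\mathrm E\{(\Xi-\Xi_j')^2\mid\text{sample}\}.$$
Take $\Xi=nG-\sum_i\chi_{Y_i}(x_i)$. The claim gives $\mathcal V\prec n(h^2+N^{-\rho})$, and $\mathcal V\le n^C$ always. Therefore
$$G_2\prec n^{-1/2}(h+N^{-\rho/2})=hw.$$
In particular $G-\bar G\prec n^{-1/2}$. Lemmas 1 and 2 give the remaining assertions. ■

### Bias of the objective

Let $S_k^*=\sum K(z)$, where the sums run over independent homogeneous Poisson processes on $\mathbb R^d$ with intensities $\lambda_k$. Put $\Psi(\lambda)=\mathrm ET(S_1^*,S_2^*)$. We have $\mathrm ES_k^*=\lambda_k$, and the concentration bound in (A.2) holds for $S_k^*$.

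At dense points, a second-order Taylor expansion and (T1) give
$$t=T(\mathrm ES_1,\mathrm ES_2)+O_\prec\{T(\lambda)/\lambda_1\},\qquad \Psi(\lambda)=T(\lambda)+O_\prec\{T(\lambda)/\lambda_1\}.\tag{A.3}$$

**Lemma 4** *We have $\partial_E\bar G\prec b$, $\partial_E^2\bar G\prec b$ and $\nabla(\bar G-\Lambda)=O(n^{-c})$.*

**Proof** Let $\Lambda_\delta=\int gT(\lambda)=\int\sqrt{g_1g_2}\,g/(g+\delta)$. The difference $\Lambda_\delta-\Lambda$ and its derivatives are $O(\delta)$, because $\sqrt{g_1/g_2}$ has Gaussian decay.

At dense points, $gT(\lambda)/\lambda_1\le N^{-1}\sqrt{g_2/g_1}\le CN^{-a}$. At sparse points, $t$ and $T(\lambda)$ are $\prec\lambda_2^{-1/2}$ by (T2) and (A.2), and $g\lambda_2^{-1/2}\prec N^{-a}$. Together with (A.2) and (A.3), this gives
$$\bar G-\Lambda_\delta\prec h^2+N^{-a}.$$
Hence $\bar G-\Lambda\prec b$, and the first two assertions follow from Lemmas 1 and 2. The same lemmas with $\theta=\max(h,N^{-1/2})$ give $\nabla(\bar G-\Lambda_\delta)\prec h+N^{-\rho/2}$. ■

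**Lemma 5** *Suppose that $J>0$ and $r_b<1/2$, and fix $E$ with trace one. Then $\partial_E\bar G\le-\ell^{-C}b$ for large $n$.*

**Proof** *Step 1: an expansion.* We show that
$$\bar G=\int g\Psi(\lambda)+h^2\Theta(L)+O(n^{-c}b),\tag{A.4}$$
where
$$\Theta(L)=\frac14\int\sqrt{g_1g_2}\;\frac{g_2-g_1}{g}\left(\frac{\Delta g_1}{g_1}-\frac{\Delta g_2}{g_2}\right).$$

If $0\le s_k'\le s_k$, then (T1) and $T\le1/2$ give $|T(s)-T(s')|\le\sum_k(s_k-s_k')/s_k$, with $0/0=0$. So deleting each point with conditional probability at most $\theta$ changes $\mathrm ET$ by at most $2\theta$.

We use this twice. First, replacing the sample size $n-1$ by a Poisson variable with mean $n$ changes $t(x)$ by $O(n^{-1/2})$. The rescaled class-$k$ points then form a Poisson process with intensity $Ng_k(x+hz)$. Second, since $K$ is even, only the even part of this intensity matters. On $|z|\le\ell$ it equals $\lambda_k(x)\{1+O_\prec(h^2)\}$. Thinning from the larger of the two intensities gives
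$$t-\Psi(\lambda)\prec h^2+n^{-1/2}\qquad(|x|\le\ell).$$

Fix a small $c_0>0$. The region $g_1<n^{-c_0}$ has probability $\prec n^{-c_0\rho}$. It therefore contributes $O(n^{-c}b)$ both to $\int g\{t-\Psi(\lambda)\}$ and to $h^2\Theta$. On its complement, (A.2) and (A.3) give
$$t-\Psi(\lambda)=h^2\sum_k\frac{\sqrt{g_1g_2}}g\left(\frac12-\frac{g_k}g\right)\frac{\Delta g_k}{2g_k}+O_\prec\big(h^4+h^2\delta n^{c_0}+n^{c_0}/N\big).$$
Since $a<1$, this proves (A.4).

*Step 2: the smoothing term.* The function $\Theta$ is smooth and free of $n$. It is invariant under a common rotation and homogeneous of degree $-2$ in $L$. Hence $\partial_E\Theta(L^0)=-(2/d)\Theta(L^0)$.

At $L^0$, put $Q=(\sigma_1^{-2}+\sigma_2^{-2})|x|^2/2$. Under the density proportional to $\sqrt{g_1g_2}$, we have $Q\sim\chi_d^2$. The ratio $(g_2-g_1)/g$ is the hyperbolic tangent in (2.4), and
$$\Delta g_1/g_1-\Delta g_2/g_2=(\sigma_1^{-2}-\sigma_2^{-2})(2Q-d).$$
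So $\Theta(L^0)$ is a positive multiple of $J$, and $\partial_E\Theta\le-c$ near $L^0$.

*Step 3: monotonicity of the Poisson term.* After a change of variables, replacing $L$ by $e^{sE}L$ turns $\int g\Psi(\lambda)$ into $\int g\Psi(e^{-s}\lambda)$. We claim that $\Psi(e^{-s}\lambda)$ is nonincreasing in $s$.

Realize the two processes as one process with i.i.d. labels. Lower its intensity by dilating the points $z_j$, and condition on the points. With $S^*=S_1^*+S_2^*$, $\pi_j=K(z_j)/S^*$ and $\Phi(u)=\sqrt{u(1-u)}$,
$$T=\frac{S^*}{S^*+D}\,\Phi\Big(\sum_j\pi_j1\{Y_j=1\}\Big).$$
Dilation decreases the first factor. If the points are ordered by $|z_j|$, the ratio of the new weight $\pi_j$ to the old one is decreasing. So the new weights majorize the old ones. The expectation of the second factor is symmetric and concave in $\pi$, and hence Schur-concave (Marshall et al., 2011, Chapter 3). It therefore does not increase. This proves the claim for finitely many points, and bounded convergence gives the general case.

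*Step 4: strict decrease.* Let $s=n^{-c_1}$ with $c_1>0$ small. If $\delta>N^{-a}$, then (A.3) gives $\Psi(\lambda)-\Psi(e^{-s}\lambda)\ge cs\delta$ on $|x|\le1$.

Suppose instead that $\delta\le N^{-a}$. Put $\psi(\lambda_1)=\mathrm E\sqrt{S_1^*/\lambda_1}$. The Laplace transform of $S_1^*$ gives
$$\mathrm E\sqrt{S_1^*}=\frac1{2\sqrt\pi}\int_0^\infty\{1-e^{-\lambda_1\varphi(u)}\}u^{-3/2}\,du,\qquad \varphi(u)=\int\{1-e^{-uK(z)}\}\,dz.$$
Here $\varphi(u)\le\min\{u,C\log^{d/2}(2+u)\}$. So $\psi$ is positive and continuously differentiable, and $\psi(0+)=0$. Thus $\psi'\ge c$ on a neighborhood of some interval $[u_0,u_1]$ with $0<u_0<u_1$.

The shell $\{x:\lambda_1(x)\in[u_0,u_1]\}$ has volume at least $\ell^{-C}$. On it, $g\asymp N^{-\rho}$, $\lambda_2\asymp N^{1-\rho}$ and $D\le C\sqrt{\lambda_2}$. Consequently
$$\Psi(\lambda)=\sqrt{\lambda_1/\lambda_2}\,\{\psi(\lambda_1)+O_\prec(\lambda_2^{-1/2})\},$$
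and likewise at $e^{-s}\lambda$. So $\Psi(\lambda)-\Psi(e^{-s}\lambda)\ge cs\lambda_2^{-1/2}$ on the shell.

Using Step 3 for all other $x$, in both cases $\int g\Psi$ decreases by at least $s\ell^{-C}\max(\delta,N^{-a})$. With (A.4) and Step 2,
$$\bar G(e^{sE}L)-\bar G(L)\le-s\ell^{-C}b.$$
By Lemma 4, the left side is $s\,\partial_E\bar G+O_\prec(s^2b)$. ■

### Proof for Theorem 1

For a $d\times(p-d)$ matrix $A$, define
$$M(A)=\{(I-A\Gamma)(I-A\Gamma)^T+AA^T\}^{-1/2},\qquad B(A)^T=M(A)[I-A\Gamma,\ A].$$
Then $B(A)$ has orthonormal columns, and $B(A)^TX=M(A)(U+AW)$. This is a chart around $\mathcal S$, in which the distance to $\mathcal S$ is locally of order $\|A\|$. With $\operatorname{sym}H=(H+H^T)/2$,
$$M(A)=I+\operatorname{sym}(A\Gamma)+O(\|A\|^2).$$
The objective (2.1) is $F(A)=G\{L(A)\}$, where $L_k(A)=M(A)[\sigma_kI,A]$. Write $\bar F(A)=\bar G\{L(A)\}$ and $\Lambda(A)=\Lambda\{L(A)\}$.

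We first localize the estimator. Over all $B$ with orthonormal columns, the projected class covariances have eigenvalues in a fixed compact subset of $(0,\infty)$. So (A.2) holds for all of them. For small $c$, a summand of (2.1) with $\min_kg_k(x_i)\ge n^{-c}$ equals $(\sqrt{g_1g_2}/g)(x_i)+O(n^{-c})$. The remaining region has polynomially small probability. Hoeffding's inequality and a net now show that, with overwhelming probability, (2.1) is uniformly within $n^{-c}$ of $\Lambda$, for a smaller $c$.

If $a_1,\dots,a_d$ are the square roots of the eigenvalues of $AA^T$, then
$$\Lambda(A)=\sqrt{p_1p_2}\prod_{l=1}^d\left(\frac{2\sqrt{\mu_l}}{1+\mu_l}\right)^{1/2},\qquad \mu_l=\frac{\sigma_1^2+a_l^2}{\sigma_2^2+a_l^2}.$$
Subspaces outside the chart are limits in which some $a_l\to\infty$. Hence $\Lambda(A)-\Lambda(0)\ge c\min(1,\|A\|^2)$, and $\|\nabla\Lambda(A)\|\asymp\|A\|$ near zero. With overwhelming probability, therefore, the estimator has a coordinate $\widehat A=O(n^{-c})$, and $\nabla F(\widehat A)=0$.

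The function $\bar G-\Lambda$ depends on $L$ only through the matrices $L_kL_k^T$. We may thus evaluate it at
$$L_k'(A)=M(A)[(\sigma_k^2I+AA^T)^{1/2},\,0].$$
The derivative of $L'$ in a unit direction $\dot A$ is $\operatorname{sym}(\dot A\Gamma)L'+O(\|A\|)$. Lemma 4 gives
$$\nabla\bar F(A)=\nabla\Lambda(A)+O_\prec(\|\Gamma\|b+n^{-c}\|A\|).\tag{A.5}$$
Lemma 3 gives $\nabla(F-\bar F)\prec w$. Evaluating at $\widehat A$ yields $\|\widehat A\|\prec\|\Gamma\|b+w$. ■

### Proof for Theorem 2, part 1

We construct a second sample with the same distribution, and show that the estimator cannot be accurate on both.

Fix a small $\epsilon>0$. Put
$$\tau=n^{-\epsilon}b,\qquad A_0=\tau\Gamma^T/\|\Gamma\|_F^2,\qquad E=\Gamma^T\Gamma/\|\Gamma\|_F^2 ,$$
so that $A_0\Gamma=\tau E$ and $E$ has trace one. Define the orthogonal matrices
$$O_k=\begin{pmatrix}I_d&0\\0&-I_{p-d}\end{pmatrix}\exp\left\{\frac1{\sigma_k}\begin{pmatrix}0&A_0\\-A_0^T&0\end{pmatrix}\right\}.$$
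The sample built from $(O_{Y_i}Z_i,Y_i)$ has the same distribution as the original one. Its objective is $\widetilde F(A)=G\{L_1(A)O_1,L_2(A)O_2\}$.

For $\|A\|=O(\tau)$ we have $[\sigma_kI,A]O_k=[\sigma_kI,A_0-A]+O(\tau^2)$. Hence
$$L_k(A)O_k=\exp[\operatorname{sym}\{(2A-A_0)\Gamma\}]\,L_k(A_0-A)+O(\tau^2).\tag{A.6}$$

By Lemmas 3 and 4, the remainder in (A.6) changes $G$ by $O_\prec\{\tau^2+w\min(h,\tau^2)\}$. This is $\prec n^{-\epsilon}\tau b$, for the following reason.

- If $r_v\ge0$, then $w\prec1$, and $\tau^2=n^{-\epsilon}\tau b$.
- If $r_v<0$, then $hv^2=h^{d-1}N^{-2a}\le b^2$ gives $hw\le2b^2/v$. This suffices when $2\epsilon<-r_v$.

By Lemmas 3–5 and $r_b<1/2$, with overwhelming probability $\partial_EG\le-\ell^{-C}b$ uniformly in $L$. Also $\partial_{E'}G\prec b\|E'\|$ for all $E'$.

Let $\|A\|\le n^{-\epsilon}\tau$. The exponent in (A.6) is $-\tau E+O(n^{-\epsilon}\tau)$ at $A$, and it is $\tau E+O(n^{-\epsilon}\tau)$ at $A_0-A$. So, with overwhelming probability, for all such $A$,
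$$F(A_0-A)\le\widetilde F(A)-\ell^{-C}\tau b,\qquad \widetilde F(A_0-A)\le F(A)-\ell^{-C}\tau b.\tag{A.7}$$
If the estimates $\widehat A$ and $\widetilde A$ from the two samples both lay in this ball, we would have
$$F(\widehat A)\le F(A_0-\widetilde A)<\widetilde F(\widetilde A)\le\widetilde F(A_0-\widehat A)<F(\widehat A),$$
which is impossible. The two estimates have the same distribution. Each therefore lies in the ball with probability at most $1/2+o(1)$. The radius is $n^{-2\epsilon}b$, and $\epsilon$ is arbitrarily small. ■

### Proof for Theorem 2, part 2

At $L^0$ we have $x_j=U_j$, and
$$\nabla(F-\bar F)(0)=\sum_j(\nabla_{x_j}G)W_j^T+\text{a function of }(U_i,Y_i)_{i\le n}.\tag{A.8}$$
Given the $(U_i,Y_i)$, the sum is normal. We show that, with probability tending to one,
$$\sum_j|\nabla_{x_j}G|^2\ge\ell^{-C}v^2.\tag{A.9}$$

Let $\mathcal I(u)=\int\{K(z)+K(z-u)\}^{1/2}dz$. This function is continuously differentiable, and it tends to $\sqrt2\,\mathcal I(0)$ at infinity. Hence $|\nabla\mathcal I|\ge c$ on some nonempty bounded open set $\mathcal O$.

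The shell $\{\ell^{-d}\le\lambda_1\le2\ell^{-d}\}$ has width of order $\ell^{-1/2}$. It contains $m_n\ge\ell^{-C}h^{-d}$ disjoint balls of radius $3h\ell$. The expected number of class-1 points in each ball is of order one. Call a ball *good* if it contains exactly two class-1 points $x_j$ and $x_{j'}$, with $x_j$ within $h$ of the center and $u=(x_{j'}-x_j)/h\in\mathcal O$. Each ball is good with probability at least $\ell^{-C}$.

Resampling one observation changes the number of good balls by at most two, and does so with probability $O(m_n/n)$. By the Efron–Stein inequality, that number has variance $O(m_n)$. It is thus at least $\ell^{-C}h^{-d}$ with probability tending to one.

Consider the point $x_j$ of a good ball. There $\lambda_2=N^{1-\rho}$ up to powers of $\ell$. Also $D/\lambda_2=O(n^{-c})$, because $\kappa>\rho(1-d\alpha)$. We divide the summands of $nG$ into three groups.

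- The summands $i=j,j'$ contribute $O_\prec(1/h)$ to $n\nabla_{x_j}G$, as in Lemma 2.
- The points farther than $h\ell$ from $x_j$ contribute negligibly, by (T2).
- For a class-2 point with $z=(x_i-x_j)/h$ and $|z|\le\ell$, we have $S_{1i}=K(z)+K(z-u)$ up to negligible relative error. Also $S_{2i}=\lambda_2\{1+O(n^{-c})\}$.

A point of the third group therefore contributes
$$\frac{1+O(n^{-c})}{2h\sqrt{\lambda_2}}\cdot\frac{zK(z)}{\{K(z)+K(z-u)\}^{1/2}}.$$
Apply Bernstein's inequality to the sum of these terms, conditionally on the labels and the class-1 points. With overwhelming probability, for all good balls,
$$n\nabla_{x_j}G=h^{-1}\sqrt{\lambda_2}\,\{-\nabla\mathcal I(u)+o(1)\}.$$
Since $h^{-d}N^{1-\rho}/(nh)^2=v^2$, this proves (A.9).

By (A.8), (A.9) and the bound on a normal density, $\|\nabla(F-\bar F)(0)\|\ge n^{-\epsilon}v$ with probability tending to one. Since $r_v<1/2$, Lemma 3 gives $\nabla^2(F-\bar F)\prec v/h$. Now use $\nabla F(\widehat A)=0$ and (A.5). With probability tending to one,
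$$n^{-2\epsilon}v\le\|\Gamma\|b+(1+v/h)\|\widehat A\|.\tag{A.10}$$
By hypothesis, the first term on the right is zero or polynomially smaller than $v$. Hence $\|\widehat A\|\ge n^{-3\epsilon}\min(v,h)$ for small $\epsilon$. ■

### Proof for Theorem 3 and Corollary 1

Let $d\ge2$. Then $v\le N^{-a}$, so $r_v\ge r_b$. Also
$$r_b\le\max_\alpha\min\{2\alpha,\,a(1-d\alpha)\}=\frac{2a}{2+ad}=r^*<\frac12,$$
and $r_b=r^*$ when $\alpha=r^*/2$ and $\kappa\ge r^*$. Theorem 1 and part 1 of Theorem 2 give all the assertions.

Let $d=1$ and $\rho<2/3$, so that $r^*=4a/(5+2a)<1/2$. When $\alpha=r^*/2$ and $\kappa\ge r^*$, we have $r_b=r_v=r^*$, and Theorem 1 gives the upper bound.

For the lower bound, part 1 of Theorem 2 suffices if $r_b\le r^*$. Otherwise
$$\kappa>r^*,\qquad \frac{r^*}2<\alpha<1-\frac{r^*}a=\frac{1+2a}{5+2a}<r^*.$$
Since $r_v$ decreases in $\alpha$, we get $r_v<r^*<r_b$. Moreover,
$$\rho(1-\alpha)<\frac{5\rho}{6+\rho}<r^*<\kappa.$$
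So part 2 of Theorem 2 applies, and $\max(r_v,\alpha)<r^*$.

Under the hypothesis of Corollary 1, $\kappa\le\min(\alpha,\,1/4-d\alpha/2)\le1/(2d+4)$. Then $r_b=\kappa<\min(1/2,r_v)$, and Theorem 1 and part 1 of Theorem 2 apply. ■

### Proof for Theorem 4

The standardized minimization problem is equivariant under invertible linear maps. A fixed such map changes $e_n$ by a bounded factor. We may therefore assume that $\Gamma=0$ and $\operatorname{cov}(X)=I$.

Standardization replaces $M(A)$ by $\widehat M(A)=([I,A]\widehat\Sigma[I,A]^T)^{-1/2}$, where $\widehat\Sigma$ is the sample covariance. Near zero, $\widehat M-M$ and its first derivatives are $\prec n^{-1/2}$. The population value $\Lambda(A)$ is unchanged. The localization argument still applies, since it is uniform over matrices $B$ with $B^TB$ near $I$.

Lemmas 3 and 4 are uniform in $L$, so they apply at the random point $\widehat L_k(A)=\widehat M(A)[\sigma_kI,A]$. The error in (A.5) becomes $O_\prec\{n^{-c}(\|A\|+n^{-1/2})\}$. The gradient of $(G-\bar G)\{\widehat L(A)\}$ is $\prec w$. This gives the upper bound.

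The latter gradient differs from the left side of (A.8) by $O_\prec\{(\|A\|+n^{-1/2})w/h\}$. So (A.10) holds with $\|\widehat A\|+n^{-1/2}$ in place of $\|\widehat A\|$. The lower bound follows because $\max(r_v,\alpha)<1/2$. For fixed $\alpha<1/2$ and $\kappa>0$, its hypotheses hold for all small $\rho$. ■

### Proof for Proposition 1

The localization argument holds for $\delta=0$, since $\|\nabla G\|\le CZ_*^2/h^2$ for every $\delta\ge0$. Near $L^0$, we compare the objectives with $\delta=0$ and $\delta=n^{-6}$.

Choose $\rho<\rho_1<\rho_2<1-d\alpha$ and put $R_j=\sigma_2\sqrt{2\rho_j\ell}$. With probability tending to one, all class-1 points satisfy $|x_i|\le R_1$, uniformly in $L$. On $|x|\le R_2$, $\lambda_2$ is polynomially large.

If $|x_i|\le R_2$, then $S_{2i}\ge1$, and the two versions of the $i$th summand differ by at most $n^{-5}$. If $|x_i|>R_2$, another class-2 point lies within $h\ell$ of $R_2x_i/|x_i|$. It is closer to $x_i$ than every class-1 point by at least one. So both versions are at most $(S_{1i}/S_{2i})^{1/2}\le\sqrt n\,e^{-1/(4h^2)}$.

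Thus, with probability tending to one, the estimator with $\delta=0$ minimizes the objective $F$ with $\delta=n^{-6}$ over $\|A\|\le\ell^{-2}$, up to an error $n^{-4}$. This error is smaller than the margin in (A.7). Since $\nabla^2F\prec h^{-2}$, a step of length $hn^{-2}$ against the gradient shows that $\|\nabla F(\widehat A)\|\le n^{-1}$. This bound can replace $\nabla F(\widehat A)=0$ in each of the proofs above. Finally, $\kappa=6$ and $\kappa=\infty$ give the same exponents and the same conditions. ■
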